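# All or Nothing: The Exact Cost of a Zeroth-Order Subspace Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order randomized subspace Newton (ZO-RSN) method spends $m(m+3)/2$ function values on each step in an $m$-dimensional subspace. We ask what fraction of the Newton decrease can be guaranteed with fewer values, independently of the conditioning. The answer is zero: with a single value less, every adaptive randomized algorithm obtains an arbitrarily small fraction on some strongly convex quadratic. Prior bounds on the problem, or access to arbitrary linear measurements, lower this threshold by exactly $m-1$. For $m\ge2$, the optimal fraction then jumps from $0$ at $m(m+1)/2$ queries to exactly $1/2$ at the next query. Our main tool shows that adaptive slicing is almost never tangent to a convex analytic hypersurface, except along its flat directions. It also shows that exact minimization in a finite-dimensional space of analytic functions containing the affine ones generically requires identifying the function up to a constant.

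**Keywords:** Zeroth-order optimization, sketching, Newton-type methods, query complexity, lower bounds.

## 1. Introduction

Simulation-based design, parameter tuning and black-box attacks lead to objectives that can be evaluated but not differentiated. Gradient estimates built from function values apply to such problems [1], but the resulting methods slow down as the conditioning worsens. Newton steps avoid this, and the randomized subspace Newton (RSN) method [2] makes them affordable by restricting them to a sketch.

Berglund, Khirirat and Wang [3] introduced ZO-RSN, which computes the sketched step by finite differences. The number of values per step is quadratic in the sketch dimension $m$, although the step has only $m$ components. It is not obvious that all of them are needed. A minimizer can be verified with $m$ directional derivatives. For nonsymmetric systems of equations, the methods of Brown [4] and Brent [5] save almost half of the evaluations of a finite-difference Newton step. Moreover, the descent analysis of RSN needs only a fixed fraction of the Newton decrease in expectation.

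Lower bounds for related problems have a long history. Rabin [6] counted the scalar products needed to solve linear equations. Yao [7], addressing a question of Gear, showed that deterministic methods need $\Omega(n^2)$ values to minimize an $n$-variable quadratic exactly. Recent deterministic bounds cover nonsmooth [8] and smooth strongly convex [9] objectives. The closest result is due to Dorn *et al.* [10, Corollary 2.4]. For quadratics with smoothness $L$, condition number $\kappa$ and a minimizer of norm at most $R$, they show that randomized methods need
$$\frac{n}{4096}\min\Big\{n,\sqrt\kappa,\sqrt{LR^2/\varepsilon}\Big\}\tag{1}$$
values to reach accuracy $\varepsilon\le LR^2/32$ with probability $2/3$. This still allows more than 99% of the values in a Newton step to be unnecessary.

In this paper, we determine the exact number of values needed for any positive fraction of the Newton decrease, both with and without prior bounds. We give a randomized step that is optimal at the first useful budget. We also show that the eigenvector sketches in [3, Corollary 4.1] cannot be replaced by sketches learned during the run. Finally, we determine the exact count in Yao's problem and extend it to randomized algorithms and analytic families.

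Nearly singular random Hessians appear as hard instances in [10, 11], and [10] also conditions on the affine slice left by the answers. We use compactness of randomized policies in the manner of [12], and Hunt–Stein averaging [13]. The new ingredient is the tangency lemma in Appendix B.

### 1.1. Notation

The space $\mathbb S^m$ of symmetric matrices carries the Frobenius inner product, and $e_1,\dots,e_m$ are the coordinate vectors of $\mathbb R^m$. We write $\partial_\phi h$ for the derivative of $h$ along $\phi$, and $\nabla_Dh$ for the projection of its gradient onto a subspace $D$. The space $C_c$ consists of continuous functions with compact support. Unless another measure is named, "a.e." refers to Lebesgue measure.

## 2. Problem Formulation

Let $x_k\in\mathbb R^n$ be an iterate at which $f$ is known, and let $S\in\mathbb R^{n\times m}$ satisfy $S^TS=I$. We allow $m=n$. If $f$ is a strongly convex quadratic, then the assumptions of [3] hold with $\hat L=\hat\mu=1$, and the sketched objective is
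$$q_\theta(z)=f(x_k+Sz)-f(x_k)=g^Tz+\tfrac12z^THz .$$
Here $\theta=(H,g)$ lies in $\mathbb S^m\times\mathbb R^m$. We set
$$M=\frac{m(m+1)}2,\qquad N=M+m,\qquad \Theta=\{(H,g):H\succ0,\ g\ne0\}.$$
The Newton decrease is $\frac12g^TH^{-1}g$, and a step $z$ obtains the fraction
$$\pi_\theta(z)=\max\Big\{0,\ \frac{-2q_\theta(z)}{g^TH^{-1}g}\Big\}\in[0,1]$$
of it. The maximum with zero amounts to a free descent check.

An *algorithm* makes at most $Q$ adaptive queries and returns a step $\hat z$. Its queries and output are Borel functions of a random seed and the earlier answers, defined for all real answers. Arithmetic is exact and free. A *value query* returns $q_\theta(z)$ at any chosen point. More generally, a *linear measurement* returns $\langle w,\theta\rangle$ for any chosen $w$. This includes directional derivatives at any point and entries of any sketched Hessian. Queries outside the subspace do not help, since we may take $f(x_k+x)=q_\theta(S^Tx)+\frac12\|(I-SS^T)x\|^2$.

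We abbreviate $\pi_\theta(\hat z)$ to $\pi$, and write $\mathbb E_\theta$ for expectation over the seed. The best guarantees with $Q$ value queries are
$$r(Q)=\sup_{\rm alg}\ \inf_{\theta\in\Theta}\mathbb E_\theta\pi,\qquad r_{\rm bd}(Q)=\inf_{\mathcal C}\ \sup_{\rm alg}\ \inf_{\theta\in\mathcal C}\mathbb E_\theta\pi,$$
where $\mathcal C$ ranges over nonempty compact subsets of $\Theta$. Thus $r_{\rm bd}$ lets the algorithm be tuned to prior upper and lower bounds on $\|g\|$ and on the eigenvalues of $H$. We define $r_{\rm lin}$ like $r_{\rm bd}$, but with linear measurements. Clearly $r\le r_{\rm bd}\le r_{\rm lin}$.

The parameters consistent with the answers form an affine *slice* $\theta+D$. For a fixed seed, all its points produce the same run. The event that the run *determines the Hessian* is
$$\mathcal E=\{D\subseteq\mathcal L\},\qquad\text{where }\ \mathcal L=\{0\}\times\mathbb R^m .$$

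### 2.1. ZO-RSN Methods

ZO-RSN evaluates $q_\theta$ at the $M$ points $\alpha(e_i+e_j)$, $i\le j$, and at the $m$ points $\alpha e_i$. This makes $N$ values; the count $m(m+1)/2$ in [3] leaves out the second group. The finite differences give $\tilde H=H$ and $\tilde g_i=g_i+\alpha H_{ii}/2$. They therefore determine $\theta$, and $r(N)=1$.

## 3. A Randomized Partial Newton Step

We first show how to use budgets between $M$ and $N$. Dropping the last column of the sketch saves $m+1$ values. It loses only the decrease along one conjugate direction [14], but that may be the entire decrease. The following step randomizes between dropping this direction and making sure to include it.

**Algorithm 1.** Given $m\ge2$ and $1\le j\le m$, set $a_j=(m-1)/(2m-1-j)$.

1. With probability $1-a_j$, return the Newton step in $\operatorname{span}(e_1,\dots,e_{m-1})$.
2. Otherwise, measure $H$. Apply Gram–Schmidt to $e_1,\dots,e_m$ in the $H$-inner product to obtain an $H$-orthonormal basis $v_1,\dots,v_m$.
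3. Let $\mathcal I$ consist of $m$ and a uniformly random $(j-1)$-subset of $\{1,\dots,m-1\}$.
4. Measure $g^Tv_i$ for $i\in\mathcal I$, and return $-\sum_{i\in\mathcal I}(g^Tv_i)v_i$.

**Lemma 1.** *Algorithm 1 uses at most $M+j$ linear measurements, and $\mathbb E_\theta\pi=a_j$ for every $\theta\in\Theta$. For every compact $\mathcal C\subset\Theta$ and $\delta>0$, a version using at most $M+j$ function values has $\mathbb E_\theta\pi\ge a_j-\delta$ on $\mathcal C$.*

Since $a_1=1/2$, one query beyond the cost of the Hessian secures half of the Newton decrease. Spending that query on a uniformly random eigenvector would secure only $1/m$.

## 4. Theoretical results

Our lower bounds rest on one family of hard distributions, which does not depend on the algorithm.

**Proposition 1.** *There is a compactly supported distribution $P_0$ on pairs $(H,g)$ with $H\succeq0$, $\operatorname{rank}H=m-1$ and $g\neq0$ that has the following property. Let $P_\mu$ be the law of $(H+\mu I,g)$. Then every algorithm using linear measurements satisfies*
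$$\lim_{\mu\downarrow0}\int\mathbb E_\theta\big[\pi\,\mathbf 1_{\mathcal E^c}\big]\,dP_\mu(\theta)=0 .$$
*Moreover, each Lebesgue-null set is $P_\mu$-null for a.e. $\mu$.*

Thus one sufficiently small eigenvalue forces an algorithm to learn the whole Hessian before it makes progress. Function values cannot determine the Hessian without also determining the gradient, which leads to our main result.

**Theorem 1.** *For every $m\ge1$,*
$$r(Q)=\begin{cases}0,&Q<m(m+3)/2,\\[2pt] 1,&Q\ge m(m+3)/2.\end{cases}$$

The ZO-RSN evaluation pattern is therefore of exactly minimal size, even if one asks for only a millionth of the Newton decrease in expectation. The next theorem shows what prior bounds and stronger queries change.

**Theorem 2.** *Let $m\ge2$, and let $\bar r$ be either $r_{\rm bd}$ or $r_{\rm lin}$. Then*

1. *$\bar r(Q)=0$ for $Q\le M$;*
2. *$\bar r(M+1)=1/2$;*
3. *$(m-1)/(2m-1-j)\le\bar r(M+j)<1$ for $1\le j<m$.*

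In particular, Algorithm 1 with $j=1$ is minimax optimal. For the sketch size $m=3$ used in the experiments of [3], nine values give the full decrease and eight guarantee nothing. With prior bounds, six values guarantee nothing and seven guarantee any fraction below one half.

We next consider complete runs. By [3, Corollary 4.1], sketches sampled from the eigenvectors of the Hessian halve the expected gap of a quadratic in $O(n/m)$ iterations, whatever its conditioning. If the eigenvectors are not supplied, this count is at least squared.

**Corollary 1.** *Let $n\ge2$ and $\delta>0$. There is a compact class of strongly convex quadratics on $\mathbb R^n$ with the following property. Run ZO-RSN with $m$-dimensional sketches, choosing the sketches, difference parameters and step sizes by any randomized rule based on the class and the observed values. If*
$$k\le\frac{n(n+1)}{m(m+3)},$$
*then some $f$ in the class satisfies $\mathbb E[f(x_k)-f^*]\ge(1-\delta)(f(x_0)-f^*)$.*

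These results concern low accuracy on badly conditioned problems. The same tool treats high accuracy on well-conditioned problems, which need not be quadratic. Call a local minimizer *nondegenerate* if the Hessian there is positive definite.

**Theorem 3.** *Let $\mathcal F$ be a $d$-dimensional space of real analytic functions on $\mathbb R^m$ that contains the affine functions. Consider algorithms that take linear measurements of an unknown $\varphi\in\mathcal F$.*

1. *For every algorithm and a.e. $\varphi$, the following holds almost surely: if the output is a nondegenerate local minimizer, then the answers determine $\varphi$ up to an additive constant.*
2. *Let $\varphi$ be uniform on a compact set of positive volume whose members are convex and have nondegenerate minimizers. For each $\delta>0$ there is $\varepsilon>0$ such that every algorithm with at most $d-2$ measurements comes within distance $\varepsilon$ of the minimizer with probability less than $\delta$.*

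For any set of fewer than $d$ points, some nonconstant member of $\mathcal F$ vanishes on it. Hence exact minimization needs $d$ function values, and interpolation attains this count. For polynomials of degree at most $p\ge2$, the count is $\binom{m+p}{p}$. For quadratics it is $(m+1)(m+2)/2$, which is $N$ plus the value at the current iterate.

We can now compare with earlier bounds. Theorem 3 replaces the deterministic worst-case order bound of [7] by an exact count that holds for randomized algorithms on almost every input. The bound (1) never exceeds $n^2/4096$, whereas Theorems 1 and 2 with $m=n$ locate their thresholds to the last query. On the other hand, (1) is explicit in $\kappa$ and $\varepsilon$. Our limiting arguments give no explicit condition number in Theorem 2 and no explicit $\varepsilon$ in Theorem 3.

## 5. Conclusions

A conditioning-independent guarantee for a subspace Newton step requires as many function values as ZO-RSN uses. Prior bounds or general linear measurements save exactly $m-1$ queries, and at that budget the optimal fraction is one half. We have not determined whether Algorithm 1 is optimal for $1<j<m$, or whether polynomial condition numbers suffice in Theorem 2.

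## A. Proof of Lemma 1

Step 1 needs $(m-1)(m+2)/2=M-1$ values, and Steps 2–4 need $M+j$ measurements. Put $p_i=(g^Tv_i)^2/(g^TH^{-1}g)$, so that $\sum_ip_i=1$. Step 1 obtains the fraction $1-p_m$, and Step 4 obtains $\sum_{i\in\mathcal I}p_i$. Hence
$$\mathbb E_\theta\pi=a_jp_m+\Big(1-a_j+a_j\frac{j-1}{m-1}\Big)(1-p_m)=a_j .$$

The matrix $H$ is a linear function of the $M$ numbers $u^THu$ with $u=e_i$ or $u=e_i+e_l$, $i<l$. Replace each measurement by one value, using
$$2\alpha^2q_\theta(u/\alpha)=u^THu+2\alpha g^Tu,\qquad q_\theta(\alpha v)/\alpha=g^Tv+\tfrac\alpha2v^THv .$$
Gram–Schmidt is continuous in $H\succ0$. As $\alpha\to0$, the output and its fraction $\pi$ therefore converge uniformly on $\mathcal C$, for each of the finitely many choices of $\mathcal I$. ∎

## B. Lemma 2

Let $V$ be a Euclidean space. In any algorithm on $V$, we may discard measurements that depend linearly on earlier ones and orthonormalize the rest.

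A *line procedure* is a deterministic algorithm with exactly $\dim V-1$ orthonormal measurements. Each answer vector $y$ leaves a line $\ell(y)$, and these lines partition $V$. Let $\phi(\theta)$ be a Borel choice of unit direction for the line through $\theta$.

Suppose that the final space $D$ of a deterministic algorithm is never contained in a given subspace. We can then *complete* it to a line procedure whose directions avoid that subspace. To do so, project a fixed basis of $V$ onto $D$, take the first projection $\phi$ outside the subspace, and measure along an orthonormal basis of $D\cap\phi^\perp$.

Let $h$ be real analytic on an open set $U\subseteq V$, with $\nabla h\ne0$ and $\nabla^2h\preceq0$. For an affine space $A$ with direction space $D$, put
$$\Sigma_{A,\mu}=\{\theta\in A\cap U:\ h(\theta)=\mu,\ \nabla_Dh(\theta)\ne0\}.$$
Let $\sigma_{A,\mu}$ be surface measure on this analytic manifold, divided by $\|\nabla_Dh\|$. If $A$ is a line, surface measure means counting measure. Call $\phi\in V$ *flat* if $\partial_\phi h$ vanishes on a nonempty relatively open subset of $\Sigma_{V,0}$.

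**Lemma 2.** *For a line procedure, let $T=\{\theta\in U:\partial_{\phi(\theta)}h(\theta)=0\}$. For every $\mu$,*
$$\mathbf 1_{U\setminus T}\,\sigma_{V,\mu}=\int\sigma_{\ell(y),\mu}\,dy.\tag{2}$$
*If no line of the procedure has a flat direction, then $\sigma_{V,0}(T)=0$.*

*Proof.* Consider a slice $A$ reached by the procedure, with direction space $D$ and next measurement $w\in D$. Put $D'=D\cap w^\perp$ and $A_c=\{\theta\in A:\langle w,\theta\rangle=c\}$.

**Step 1: the measure identity.** Take a point of $\Sigma_{A,\mu}$ at which $\partial_eh\ne0$ for some unit vector $e\in D'$. Use orthogonal coordinates $(u,c,s)$ on $A$ along $D'\cap e^\perp$, $w$ and $e$. Near the point, $\Sigma_{A,\mu}$ is an analytic graph $s=G(u,c)$ over a ball, and
$$d\sigma_{A,\mu}=\frac{du\,dc}{|\partial_eh|},\qquad d\sigma_{A_c,\mu}=\frac{du}{|\partial_eh|}.$$
Countably many such charts cover the points with $\nabla_{D'}h\neq0$. By Fubini's theorem,
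$$\mathbf 1_{\{\nabla_{D'}h\ne0\}}\,\sigma_{A,\mu}=\int\sigma_{A_c,\mu}\,dc.\tag{3}$$
Outside $T$, the projected gradient is nonzero at every stage of the run. Iterating (3) thus gives (2).

**Step 2: a property preserved by one measurement.** Call $\theta\in\Sigma_{A,0}$ *good for $A$* if every $\phi\in D$ for which $\partial_\phi h$ vanishes near $\theta$ in $\Sigma_{A,0}$ is flat. By the identity theorem, the good points form a union of connected components of $\Sigma_{A,0}$. We claim that $\sigma_{A,0}$-a.e. good point has $\nabla_{D'}h\ne0$ and is good for the slice $A_c$ containing it.

The space $D'$ contains the direction of a final line, and hence a unit vector $e$ that is not flat. On a good component, the analytic function $\partial_eh$ is not identically zero, so it vanishes only on a null set. It therefore suffices to work in a chart from Step 1 that consists of good points.

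Differentiate $h(u,c,G(u,c))=0$ twice along a direction $b$ of the $(u,c)$-space. With $\tilde b=b+(\partial_bG)e$, we get
$$\partial_eh\cdot b^T(\nabla^2G)b=-\tilde b^T(\nabla^2h)\tilde b\ge0 .$$
So $\nabla^2G$ is semidefinite, and consequently $G_{uu}a=0$ implies $G_{cu}a=0$. This gives
$$\operatorname{rank}\,[\,G_{uu}\ \ G_{uc}\,]=\operatorname{rank}G_{uu}.\tag{4}$$

The matrix on the left is the Jacobian of $\Psi=\nabla_uG$. By analyticity, it attains its maximal rank $\nu$ on an open set of full measure. Fix $(u_0,c_0)$ in this set. By the constant rank theorem, $\Psi$ maps a neighborhood of $(u_0,c_0)$ onto a $\nu$-dimensional submanifold $Y$. By (4), the map $u\mapsto\Psi(u,c_0)$ is a submersion into $Y$ near $u_0$, and hence is open. Therefore any affine equation that $\Psi(u,c_0)$ satisfies for all $u$ near $u_0$ is also satisfied by $\Psi(u,c)$ for all $(u,c)$ near $(u_0,c_0)$.

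Now write $\phi\in D'$ as $a+\beta e$ with $a\perp e$. On the graph,
$$\partial_\phi h=\partial_eh\cdot(\beta-a^T\Psi).$$
If this vanishes near our point in $\Sigma_{A_{c_0},0}$, then it vanishes near that point in $\Sigma_{A,0}$. The point is good for $A$, so $\phi$ is flat. This proves the claim.

**Step 3: induction.** We show by induction on $\dim A$ that, for every reachable slice $A$, the Borel set $T$ meets the good points in a $\sigma_{A,0}$-null set. If $A$ is a line, then $T\cap\Sigma_{A,0}$ is empty by definition. Otherwise, combine Step 2 and (3) with the induction hypothesis for each $A_c$. Every point of $\Sigma_{V,0}$ is good for $V$, so $\sigma_{V,0}(T)=0$. ∎

## C. Proof of Proposition 1

Take $V=\mathbb S^m\times\mathbb R^m$ and $h(H,g)=\lambda_{\min}(H)$. Let $U$ be the set where this eigenvalue is simple and $g\ne0$, and let $v$ be a corresponding unit eigenvector. The function $h$ is concave, is analytic on $U$, and satisfies $\partial_{(B,b)}h=v^TBv$. By rotating $H$, we see that $v$ ranges over an open set of directions on any nonempty open subset of $\Sigma_{V,0}$. Hence every flat vector has $B=0$ and lies in $\mathcal L$.

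Choose $0\le\chi\in C_c(U)$ so that $P_0=\chi\sigma_{V,0}$ is a probability measure. With $J=(I,0)$ we have $h(\theta+\mu J)=h(\theta)+\mu$, and so
$$P_\mu=\chi(\,\cdot-\mu J)\,\sigma_{V,\mu}.$$
The statement about null sets follows from the coarea formula. Given $H$, the vector $g$ has a density under $P_0$, so $v^Tg\ne0$ almost surely.

Modify the algorithm so that it stops and returns $0$ just before any measurement that would make $D\subseteq\mathcal L$. The new fraction $\pi$ equals the old $\pi\mathbf 1_{\mathcal E^c}$. For each seed, complete the modified algorithm to a line procedure with directions outside $\mathcal L$, keeping its output $\hat z(y)$. Define
$$p_\mu(y)=\sum_{\theta\in\Sigma_{\ell(y),\mu}}\frac{\chi(\theta-\mu J)}{|\partial_{\phi(\theta)}h(\theta)|}.$$
By Lemma 2, for every $R>0$,
$$P_\mu(\|\hat z\|\le R)\ \ge\int_{\|\hat z(y)\|\le R}p_\mu(y)\,dy,$$
with equality at $\mu=0$.

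For fixed $y$, each point of $\Sigma_{\ell(y),0}$ is a simple root of $h$ on the line $\ell(y)$. It continues to a nearby simple root of $h-\mu$ for small $\mu$. Applying this to finite sets of roots gives $\liminf_{\mu\to0}p_\mu(y)\ge p_0(y)$.

Let $\mathbb P_\mu$ be the joint law of the seed and $\theta\sim P_\mu$. Fatou's lemma, applied in $y$ and in the seed, yields
$$\limsup_{\mu\downarrow0}\mathbb P_\mu(\|\hat z\|>R)\le\mathbb P_0(\|\hat z\|>R).\tag{5}$$
If $\mu>0$ and $\|\hat z\|\le R$, then $-q_\theta(\hat z)\le R\|g\|$, while $g^TH^{-1}g\ge(v^Tg)^2/\mu$. On this event,
$$\pi\le\min\{1,\ 2\mu R\|g\|/(v^Tg)^2\}.$$
The law of $(v,g)$ does not depend on $\mu$, so the expectation of this bound tends to zero. By (5), the limit superior of the expected fraction is at most $\mathbb P_0(\|\hat z\|>R)$. Letting $R\to\infty$ completes the proof. ∎

## D. Proof of Theorem 1

After value queries at $z_1,\dots,z_Q$, the space $D$ consists of the $\phi$ for which $q_\phi$ vanishes at every $z_i$. If $Q<N$, then $D\ne\{0\}$.

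Suppose that $D\subseteq\mathcal L$, and take $(0,b)\in D$ with $b\ne0$. Then $b^Tz_i=0$ for all $i$, so also $(b^Tz_i)^2=0$. This means $(bb^T,0)\in D$, a contradiction. Hence $\mathcal E$ never occurs, and Proposition 1 gives $r(Q)=0$. Section 2.1 gives $r(N)=1$. ∎

## E. Lemma 3

Fix a Euclidean space $V$ of dimension $d$ and a budget $Q\le d$. We pad algorithms to exactly $Q$ orthonormal measurements, and allow outputs in the one-point compactification $\mathbb R^m\cup\{\infty\}$. The pair $(D,\hat z)$ then lies in a compact metric space $Z$. Let $K_\theta$ be its law on input $\theta$.

**Lemma 3.** *For every sequence of such algorithms, with laws $K^i_\theta$, there are a subsequence and an algorithm with $Q$ linear measurements and laws $K_\theta$ such that*
$$\iint\psi(\theta,\zeta)\,K^i_\theta(d\zeta)\,d\theta\ \to\iint\psi(\theta,\zeta)\,K_\theta(d\zeta)\,d\theta\qquad\text{for all }\psi\in C_c(V\times Z).$$

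*Proof.* Run each algorithm on a standard Gaussian $\theta$. After it produces its output, extend its measurements to an orthonormal basis $w_1,\dots,w_d$, and put $y_t=\langle w_t,\theta\rangle$. Given the past, the unmeasured component of $\theta$ is standard Gaussian. Thus each $y_t$ in the list
$$w_1,y_1,\dots,w_Q,y_Q,\ \hat z,\ w_{Q+1},y_{Q+1},\dots,w_d,y_d$$
is standard normal and independent of all preceding entries.

The laws of these lists are tight, so a subsequence converges weakly. Orthonormality, normality and the stated independence all pass to the limit.

Define an algorithm that draws each $w_t$, and also $\hat z$, from its limiting conditional law given the preceding entries. On the null set of histories where this would violate orthonormality, use any admissible Borel choice. By induction along the list, this algorithm reproduces the limiting law on a Gaussian input.

Both $\theta=\sum_ty_tw_t$ and $D=\operatorname{span}(w_{Q+1},\dots,w_d)$ are continuous functions of the list. So $(\theta,D,\hat z)$ converges in law. Apply this to $\psi$ divided by the Gaussian density. ∎

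## F. Proof of Theorem 3

**Part 1.** By the analytic implicit function theorem, the pairs $(\varphi,z)$ with $\nabla\varphi(z)=0$ and $\nabla^2\varphi(z)\succ0$ are covered by countably many analytic graphs $z=z_i(\varphi)$ of nondegenerate minimizers over open sets $U_i\subseteq\mathcal F$. Each $z_i$ is a submersion, because its derivative along the linear function $z\mapsto b^Tz$ is $-(\nabla^2\varphi)^{-1}b$.

Fix $i$ and any inner product on $\mathcal F$. On $U_i\times\mathbb R\subseteq V=\mathcal F\times\mathbb R$, define $h(\varphi,s)=\varphi(z_i(\varphi))-s$. Then
$$\partial_{(\psi,\beta)}h=\psi(z_i(\varphi))-\beta,\qquad \partial^2_{(\psi,\beta)}h=-\nabla\psi^T(\nabla^2\varphi)^{-1}\nabla\psi\le0,$$
where the spatial derivatives are taken at $z_i(\varphi)$. If $(\psi,\beta)$ is flat, then $\psi$ is constant on an open set, and hence everywhere. In the coordinate $\varphi$, the measure $\sigma_{V,0}$ is Lebesgue measure on $U_i$.

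Fix the seed. Stop the algorithm, with output $0$, just before any measurement that would determine $\varphi$ up to a constant. This does not affect the runs that we must rule out. Complete it to a line procedure on $\mathcal F$ whose final direction $\psi$ is always nonconstant.

In $V$, this leaves a plane with directions $(\psi,0)$ and $(0,1)$. Use one more measurement to leave the direction $(\psi,\psi(\hat z))$, which is not flat. Whenever $\hat z=z_i(\varphi)$, the derivative of $h$ along this direction is zero. By Lemma 2, this happens only for a null set of $\varphi$. A union over $i$ and Fubini's theorem in the seed finish the proof.

**Part 2.** Let $\mathcal C$ be the compact set. The minimizer $z^*(\varphi)$ is continuous on $\mathcal C$, by convexity and the implicit function theorem. So the sets
$$\Gamma_\varepsilon=\{(\varphi,z):\varphi\in\mathcal C,\ \|z-z^*(\varphi)\|\le\varepsilon\}$$
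are compact. If the claim fails, there are algorithms with $d-2$ measurements that give $\Gamma_{1/i}$ probability at least $\delta$, for $i=1,2,\dots$.

Take their limit from Lemma 3. Approximating indicators of compact sets from above shows that the limit gives every $\Gamma_\varepsilon$, and hence $\Gamma_0$, probability at least $\delta$. But its final slices have dimension two, so it never determines $\varphi$ up to a constant. After replacing the output $\infty$ by $0$, this contradicts Part 1. ∎

## G. Proof of Theorem 2

Lemma 1 gives the lower bounds on $r_{\rm bd}$. It remains to bound $\rho=r_{\rm lin}(Q)$ from above for $Q<N$. Set $\pi_\theta(\infty)=0$. Then $\psi(\theta)\pi_\theta(z)$ is an admissible test function in Lemma 3 for every $\psi\in C_c(\Theta)$. After taking a limit, we always replace the output $\infty$ by $0$.

**Step 1: one algorithm for almost all inputs.** Exhaust $\Theta$ by compact sets $\mathcal C_i$, and choose algorithms with guarantee at least $\rho-1/i$ on $\mathcal C_i$. Their limit from Lemma 3 satisfies
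$$\mathbb E_\theta\pi\ge\rho\quad\text{for a.e. }\theta\in\Theta.\tag{6}$$
If $\rho=1$, it finds the exact minimizer with fewer than $N$ measurements, contrary to Theorem 3. This proves Part 3.

**Step 2: invariance under rescaling the gradient.** For $t\ne0$, let $\tau_t(H,g)=(H,tg)$ and $\tau_t(D,z)=(\tau_tD,tz)$. These maps preserve $\pi$ and $\mathcal E$. Let $\eta_R$ be the law of a number $t$ with a fair sign and with $\log|t|$ independently uniform on $[-R,R]$. Multiplication by a fixed $s\neq0$ changes $\eta_R$ by at most $|\log|s||/R$ in total variation.

Draw $t\sim\eta_R$, run the algorithm of Step 1 on $\tau_t\theta$, and divide the output by $t$. This new algorithm satisfies (6). Its laws $K^R_{\tau_s\theta}$ and $\tau_sK^R_\theta$ differ by at most $|\log|s||/R$ in total variation. Apply Lemma 3 along $R\to\infty$. Since composition with $\tau_s$ preserves $C_c$, the limit satisfies (6) and, for each $s\ne0$,
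$$K_{\tau_s\theta}=\tau_sK_\theta\quad\text{for a.e. }\theta.\tag{7}$$
We use this algorithm from now on, and put $\Delta(\theta)=\mathbb E_\theta[\pi\mathbf 1_{\mathcal E^c}]$. The two assertions of Proposition 1 together give
$$\operatorname*{ess\,inf}_{\theta\in\Theta}\Delta(\theta)=0.\tag{8}$$

**Step 3: the budget $Q=M$.** On $\mathcal E$ we have $D=\mathcal L$. For a fixed seed and fixed $H$, the occurrence of $\mathcal E$ and the output on $\mathcal E$ therefore do not depend on $g$. For each fixed $z$, we have $\pi_{(H,tg)}(z)=0$ for all small $t>0$. By (7) and dominated convergence, for a.e. $(H,g)\in\Theta$,
$$\mathbb E_{(H,g)}[\pi\mathbf 1_{\mathcal E}]=\lim_{i\to\infty}\mathbb E_{(H,2^{-i}g)}[\pi\mathbf 1_{\mathcal E}]=0 .$$
Now (6) and (8) give $\rho=0$. Monotonicity in $Q$ proves Part 1.

**Step 4: the budget $Q=M+1$.** Let $\omega$ be the unit vector along $H^{1/2}\hat z$, with $\omega=e_1$ if $\hat z=0$. Define
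$$\Phi(H,g)=\mathbb E_{(H,g)}[\mathbf 1_{\mathcal E}\,\omega\omega^T]\succeq0 .$$
We first show that, up to a null set, $\Phi$ does not depend on $g$.

Fix $H$ and the seed. Among $M+1$ independent measurements, at least one involves $g$. Let $u\ne0$ be the $g$-component of the first such measurement. The vector $u$ does not depend on $g$, because the earlier answers do not. On $\mathcal E$, counting dimensions gives $D=\{(0,b):u^Tb=0\}$. Hence $\mathbf 1_{\mathcal E}\omega\omega^T$ depends on $g$ only through $u^Tg$.

For a.e. $(H,g,g')$, both $u^Tg$ and $u^Tg'$ are nonzero almost surely. For $t\sim\eta_R$, the total variation distance between the laws of $t\,u^Tg$ and $t\,u^Tg'$ then tends to zero as $R\to\infty$. By (7), Fubini's theorem and dominated convergence,
$$\Phi(H,g)-\Phi(H,g')=\int\big[\Phi(H,tg)-\Phi(H,tg')\big]\,d\eta_R(t)\ \to\ 0$$
for a.e. $(H,g,g')$. We may thus write $\Phi=\Phi(H)$.

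Let $\xi$ be the unit vector along $H^{-1/2}g$. An exact line search along a nonzero $\hat z$ would obtain the fraction $(\omega^T\xi)^2$, so $\pi\le(\omega^T\xi)^2$. By (6),
$$\rho\le\xi^T\Phi(H)\xi+\Delta(H,g)\quad\text{a.e.}\tag{9}$$
The probability of $\mathcal E$ is $\operatorname{tr}\Phi$, so $\Delta\le1-\operatorname{tr}\Phi$. Insert this in (9) and take the essential infimum over $g$. Since $m\ge2$, we obtain for a.e. $H$
$$\rho\le\lambda_{\min}(\Phi)+1-\operatorname{tr}\Phi\le1-\lambda_{\max}(\Phi).$$
Inequality (9) also gives $\rho\le\lambda_{\max}(\Phi)+\Delta$. Adding the two bounds yields $2\rho\le1+\Delta$ a.e. By (8), $\rho\le1/2$, which proves Part 2. ∎

## H. Proof of Corollary 1

Apply Theorem 2 in dimension $n$ to $f(x)=q_\theta(x-x_0)$. It gives a compact class on which every algorithm with at most $n(n+1)/2$ values has an input with $\mathbb E_\theta\pi<\delta$.

Each ZO-RSN iteration takes at most $m(m+3)/2$ new values. These determine $f$ on the current affine subspace, so the value at the next iterate needs no further query. The first $k$ iterations are therefore within the budget. The claim follows from
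$$f(x_k)-f^*\ge(1-\pi)\,(f(x_0)-f^*).\qquad∎$$
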